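# Integrality Gap of the Linear Program for the Balanced 2-Correlation Clustering Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Balanced 2-Correlation Clustering Problem (B2-CorCP) asks for a bisection of a labeled complete graph with the fewest disagreements. Ji, Xu, Du, Gai, and Zhao rounded its Linear Programming (LP) relaxation to a $(3,24)$-balanced approximation on $M$-positive edge dominant graphs ($M\ge3$). We study how far any rounding of this LP can go. For every $M\ge1$, its integrality gap lies between $\rho(M)=(M+1)(M+2)/(M^2+M+2)$ and $1+2/M$. For every $M\ge84$, the gap is exactly $\rho(M)$. When $M$ is large in terms of the permitted imbalance, we also determine the exact trade-off between imbalance and cost. On arbitrary labeled complete graphs, the gap lies between $5/3$ and $2$. All upper bounds come from deterministic polynomial time rounding.

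**Key words:** balanced clustering; correlation clustering; positive edge dominant graphs; integrality gap

## 1 Introduction

In the Correlation Clustering Problem (CorCP) of Bansal et al. [1], each edge of a complete graph is positive or negative. A clustering pays for the positive edges that it cuts and the negative edges that it leaves uncut. Charikar et al. [2] rounded the metric LP with ratio 4 and showed that its gap is at least 2. Ailon et al. [3] lowered the ratio to 2.5, and Chawla et al. [4] to 2.06. The stronger cluster LP gives ratios well below 2 [5, 6]. For two clusters of unrestricted sizes, there are an approximation scheme [7] and a local search 2-approximation [8]. None of these results concerns clusters of equal size.

Ji et al. [9] added an equal-size constraint to the metric LP. They assumed that every vertex has at least $M\ge3$ times as many positive as negative edges. Their algorithm returns two clusters whose sizes are within a factor of 3, at a cost of at most 24 times the LP value. They left open the range $1\le M<3$ and the rounding of the LP without any dominance assumption. We know of no better rounding of this LP and no earlier lower bound on its gap.

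This paper has three contributions. Throughout,
$$\rho=\rho(M)=\frac{(M+1)(M+2)}{M^2+M+2}=1+\frac{2}{M+1+2/M}.$$

(1) For $M\ge1$, we construct $M$-positive edge dominant graphs with gap at least $\rho(M)-o(1)$. We give a rounding with exactly equal clusters that attains $\rho(M)$ when $M\ge84$, and $1+2/M$ for every $M>0$. For $M=3$, the best factor thus lies between $10/7$ and $5/3$.

(2) If the cluster sizes may differ by a factor $\alpha$, the lower bound becomes
$$\rho(M)\left[1-\frac{M-1}{M+1}\Big(\frac{\alpha-1}{\alpha+1}\Big)^2\right].$$
It is asymptotically attained when $M+1\ge85((\alpha+1)/2)^4$. For $M=\alpha=3$, it shows that no analysis against the LP can lower the factor 24 of Ref. [9] below $5/4$.

(3) On all labeled complete graphs, our rounding has ratio at most 2. This answers both questions of Ref. [9]. An example shows that the ratio cannot be lowered below $5/3$. For $k$ equal clusters, the example gives a gap of at least $3-4/(k+1)$.

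The lower bounds concern the LP and are not hardness results. For fixed $M>1$ the optimum is $\Omega(n^2)$, so additive schemes for dense problems [10] already give ratio $1+\varepsilon$ against the integer optimum.

We use several known ideas. Two-valued metrics are standard in gap examples for maximum cut [11]. Lemma 1 is pipage rounding [12]. Our two-pivot vectors adapt the LP pivoting of Ref. [3], and our greedy choice of balls is in the spirit of Ref. [13]. Subtracting a multiple of a neighborhood from an indicator vector is a known way to find large cuts [14].

Section 2 fixes the notation, and Section 3 gives the algorithm. Section 4 proves the upper bounds, and Section 5 the lower bounds. Section 6 lists what remains open.

## 2 Definition and Formulation

Let $G=(V,E^+\cup E^-)$ be a labeled complete graph with an even number $n$ of vertices.

**Definition 1** Graph $G$ is *$M$-positive edge dominant* if the positive degree of each vertex is at least $M$ times its negative degree.

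**Definition 2** For $\alpha\ge1$, a partition $\{V_1,V_2\}$ is *$\alpha$-balanced* if $\max_i|V_i|\le\alpha\min_i|V_i|$. Let $OPT_\alpha$ be the least number of disagreements of such a partition.

The relaxation of Ref. [9], with symmetric variables, is
$$
\begin{aligned}
\min\ &\sum_{uv\in E^+}x_{uv}+\sum_{uv\in E^-}(1-x_{uv}),\\
\text{s.t. }\ &x_{uv}\le x_{uw}+x_{wv},&&\forall u,v,w\in V;\\
&\textstyle\sum_{v\in V}(1-x_{uv})=n/2,&&\forall u\in V;\\
&x_{uu}=0,\quad 0\le x_{uv}\le1,&&\forall u,v\in V.
\end{aligned}\tag{1}
$$
We write $LP$ for its optimal value.

**Definition 3** $\mathrm{Gap}(M,\alpha)$ is the limit superior, as $n\to\infty$, of the largest ratio $OPT_\alpha/LP$ over $M$-positive edge dominant graphs on $n$ vertices.

The symbol $\mathbb E$ denotes the average over independent uniform vertices. For $f,f'\in\mathbb R^V$, put $\bar f=\mathbb E f$, $\langle f,f'\rangle=\mathbb E[ff']$, and $\|f\|^2=\langle f,f\rangle$. Write $z^+=\max(z,0)$ and $z^-=\max(-z,0)$.

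Let $h_{uv}=1$ for negative edges and $h_{uv}=0$ otherwise. Put $g_{uv}=1-h_{uv}$, so that $g_{uu}=1$. We write $h_u$ for row $u$ of $h$, and $(hf)(u)=\langle h_u,f\rangle$.

For a feasible $x$, put $D=2x$ and $y=1-D$. Then $|y_{uv}|\le1$, and every row $y_u$ has mean zero. We *normalize* costs by dividing them by $n^2/4$. The normalized value of $x$ is
$$L=1+2\,\mathbb E[h_{uv}y_{uv}].\tag{2}$$
A partition is a vector $s\in\{-1,1\}^V$, and its normalized cost is
$$1-\bar s^{\,2}+2\langle hs,s\rangle.\tag{3}$$
It is $\alpha$-balanced exactly when $|\bar s|\le\delta$, where $\delta=(\alpha-1)/(\alpha+1)$.

For $M$-positive edge dominant graphs, we put
$$q=\frac1{M+1},\qquad t=\frac1{1+q},\qquad b=1-(1-2q)\delta^2.$$
Then $\bar h_u\le q$ for all $u$, and
$$1/\rho=1-2q(2t-1)=t(1-q+2q^2).\tag{4}$$
When no dominance is assumed, we take $q=1$.

## 3 Algorithm

The algorithm lists fractional bisections and rounds the best one. The last step loses nothing.

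**Lemma 1** Let $s\in[-1,1]^V$, and suppose that $n(1+\bar s)/2$ is an integer. In polynomial time we can find $s'\in\{-1,1\}^V$ with the same mean and $\langle hs',s'\rangle\le\langle hs,s\rangle$.

**Proof** If one coordinate lies in $(-1,1)$, then two do, say those of $u$ and $v$. Add $z$ to the first and subtract $z$ from the second. The coefficient of $z^2$ in $\langle hs,s\rangle$ is $-2h_{uv}/n^2\le0$. Hence one endpoint of the feasible interval for $z$ is no worse than $z=0$. Moving there fixes another coordinate, and we repeat. ■

Define the codegree $\kappa_{vw}=\langle h_v,h_w\rangle$, the degree deficit $\eta_u=q-\bar h_u\ge0$, and the operator
$$(Wf)(u)=\frac{(hf)(u)+\eta_uf(u)}{q}.$$
The matrix of $W$ is symmetric and nonnegative, with row sums 1.

**Algorithm 1**

1. Compute an optimal solution $x$ of Formula (1). Start a list with the zero vector.
2. For all $w,w'$ with $D_{ww'}>0$, list $(y_w-y_{w'})/D_{ww'}$.
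3. For each value $z$ taken by $D$, do the following.
   - Set $U=V$. While $U\ne\varnothing$, choose $v\in U$ maximizing
   $$\xi(v)=\mathbb E_w[\kappa_{vw}\mathbf 1(w\in U,\ D_{vw}\le z)],$$
   and remove the class $\{w\in U:D_{vw}\le z\}$ from $U$. Call the classes $C_1,C_2,\dots$
   - For each row $\varepsilon$ of a Sylvester–Hadamard matrix of order between $n$ and $2n$, put $\sigma=\sum_i\varepsilon_i\mathbf 1_{C_i}$ and list $(\sigma-W\sigma)/2$.
4. Choose a listed vector $s^*$ minimizing $\langle hs^*,s^*\rangle$, and round it by Lemma 1.

Every listed vector has mean zero and lies in $[-1,1]^V$. In Step 2 this follows from the constraints of Formula (1), and in Step 3 from the properties of $W$. Thus the algorithm returns an exact bisection in polynomial time. We call its cost $ALG$.

## 4 Analysis

Put $\gamma=-\langle hs^*,s^*\rangle\ge0$. By Formula (3) and Lemma 1,
$$\frac{4\,ALG}{n^2}\le1-2\gamma.\tag{5}$$
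In particular, $\gamma\le1/2$. Subsection 4.1 uses the vectors of Step 2, and Subsection 4.2 uses those of Step 3.

### 4.1 General graphs and arbitrary $M$

For a vertex $u$, define
$$d=\mathbb E_vg_{uv},\quad a=\mathbb E_v[g_{uv}y_{uv}],\quad Y_+=\mathbb E_v[g_{uv}y_{uv}^2],\quad Y_-=\mathbb E_v[h_{uv}y_{uv}^2],$$
and $m=Y_++Y_-=\|y_u\|^2$. We show the subscript $u$ only when needed. Note that $d>0$.

Since $y_u$ has mean zero, $\mathbb E_v[h_{uv}y_{uv}]=-a$. Hence $L=1-2\bar a$. The bound $|y|\le1$ and the Cauchy–Schwarz inequality give
$$|a|\le\min(d,1-d),\qquad \frac{a^2}d\le Y_+\le d,\qquad a^2\le(1-d)Y_-,\qquad m\le1.\tag{6}$$

**Lemma 2** The quantity $T=-2\,\mathbb E[h_{uv}\langle y_u,y_v\rangle]$ satisfies

(i) $T\le\gamma(1+\bar m)$;

(ii) $T\ge\mathbb E[2dm-d+2a-Y_+]$;

(iii) $T\ge2\,\mathbb E[a-(1-d)(1-m)]$.

**Proof** (i) By Step 2,
$$-\langle h(y_w-y_{w'}),\,y_w-y_{w'}\rangle\le\gamma D_{ww'}^2.$$
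This also holds when $D_{ww'}=0$, because then $y_w=y_{w'}$. Average over $w$ and $w'$. Since the rows of $y$ have mean zero, the two sides become $T$ and $\gamma(1+\bar m)$.

(ii) We have $\mathbb E\langle y_u,y_v\rangle=0$, so $T=2\,\mathbb E[g_{uv}\langle y_u,y_v\rangle]$. The triangle inequality gives $\|y_u-y_v\|\le D_{uv}$, that is,
$$2\langle y_u,y_v\rangle\ge m_u+m_v-(1-y_{uv})^2.$$
Multiply by $g_{uv}$ and average.

(iii) The vector $f=y_u+y_v$ has mean zero. By the triangle inequality, its entries lie in $[-2,\,1+y_{uv}]$. Averaging $(f+2)(1+y_{uv}-f)\ge0$ gives $\|f\|^2\le2(1+y_{uv})$, that is,
$$-2\langle y_u,y_v\rangle\ge m_u+m_v-2(1+y_{uv}).$$
Multiply by $h_{uv}$ and average. ■

We combine (ii) and (iii) with weights that depend on $\gamma$. Put
$$\lambda=\frac{4+2\gamma}5\in\Big[\frac45,1\Big],\qquad \nu=2\lambda-1,$$
$$c=2(1-\lambda)+2\nu d-\gamma,\qquad B=(3\lambda-2)(1-d)+\gamma\nu.$$

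**Lemma 3** At every vertex, $\Phi:=cm-\lambda Y_+-2\nu a+B\ge0$.

**Proof** If $d=1$, then $a=Y_-=0$ and $c-\lambda=\lambda-\gamma>0$, so $\Phi\ge0$.

If $c<0$, then $2\nu d<\gamma$, and Formula (6) gives
$$\Phi\ge c-\lambda d-2\nu d+B=\lambda-2\nu d-\gamma(1-\nu)>\lambda-\gamma(2-\nu)\ge\tfrac45-\tfrac7{10}>0.$$

It remains to treat $d$ in the interval $I=\{d\in(0,1):c\ge0\}$. Fix $\gamma$, and regard $c$ and $B$ as functions of $d$. For $i=1,2$, let $\varphi_i(d,a)=A_ia^2-2\nu a+B_i$, where
$$A_1=\frac c{1-d},\quad B_1=B+(c-\lambda)d,\qquad A_2=\frac c{1-d}+\frac{c-\lambda}d,\quad B_2=B.$$
Take $i=1$ if $c\le\lambda$ at the given vertex, and $i=2$ otherwise. Then $A_i\ge0$, and Formula (6) gives $\Phi\ge\varphi_i(d,a)$.

We first consider $a=d$. For both values of $i$ and all $d\in I$, substituting $\gamma=(5\lambda-4)/2$ gives
$$(1-d)\varphi_i(d,d)=6\nu d^2-(5\lambda^2+9\lambda-8)d+\tfrac12\lambda(10\lambda-7).$$
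The discriminant of this quadratic in $d$ is $(5\lambda-4)(5\lambda-16)(\lambda-1)^2\le0$. Therefore
$$\varphi_i(d,d)\ge0.\tag{7}$$

The functions $dA_1=cd/(1-d)$ and $dA_2=c/(1-d)-\lambda$ increase on $I$. Their limits are nonpositive at the left end and infinite at the right end. Hence there is a unique $d_i\in I$ at which $dA_i=\nu$.

If $d\le d_i$, then $\varphi_i(d,a)$ is nonincreasing in $a$ for $a\le d$, and Formula (7) finishes the proof.

If $d\ge d_i$, we use $\varphi_i\ge B_i-\nu^2/A_i$. At $d_i$, this lower bound equals $\varphi_i(d_i,d_i)\ge0$. It stays nonnegative for larger $d$, as follows.

(1) For $i=1$, its derivative in $d$ is
$$c-2\nu+2\nu d+\frac{\nu^2}c+\frac{2\nu^3(1-d)}{c^2}\ge\frac{(c-\nu)^2}{c}\ge0.$$

(2) For $i=2$,
$$A_2B_2=\Big(2\nu+\lambda-\frac{3\lambda-2+\gamma}d\Big)\Big(3\lambda-2+\frac{\gamma\nu}{1-d}\Big).$$
Both factors are positive and nondecreasing for $d\ge d_2$. So $A_2B_2\ge\nu^2$ continues to hold. ■

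**Theorem 1** On every labeled complete graph, $ALG\le2\,LP$.

**Proof** Add $\lambda$ times (ii) and $1-\lambda$ times (iii) of Lemma 2, and compare the sum with (i). This gives
$$0\ge\mathbb E[cm-\lambda Y_+-\lambda d-2(1-\lambda)(1-d)+2a-\gamma]=\mathbb E\Phi+\lambda(4\bar a-1-2\gamma).$$
By Lemma 3, $1-2\gamma\le2-4\bar a=2L$. Apply Formula (5). ■

**Theorem 2** On $M$-positive edge dominant graphs with $M>0$, $ALG\le(1+2/M)\,LP$.

**Proof** Lemma 2(i) gives $T\le2\gamma$. Lemma 2(iii) then gives
$$1-2\gamma\le L+2\,\mathbb E[(1-d)(1-m)].$$
Since $a=\mathbb E_v[(g_{uv}-d)y_{uv}]$, we have $a^2\le d(1-d)m$. Using also $(1-d-a)^2\ge0$,
$$d(1-d)(1-m)\le d(1-d)-a^2\le(1-d)(1-2a).$$
Now $1-2a\ge0$ and $(1-d)/d\le1/M$. Hence $\mathbb E[(1-d)(1-m)]\le L/M$. ■

### 4.2 The exact ratio for $M\ge84$

Let $G$ be $M$-positive edge dominant with $M\ge84$. In the examples of Section 5, $D$ is close to $t$ on positive edges and to $2t$ on negative edges. We measure the deviation from this pattern by
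$$e_{uv}=D_{uv}-t(1+h_{uv}),\qquad P=\mathbb E[h_{uv}e_{uv}^+],\qquad N=\mathbb E[h_{uv}e_{uv}^-].$$
The rows of $D$ have mean 1. Together with Formulas (2) and (4), this gives
$$\mathbb E_ve_{uv}=t\eta_u,\qquad L=\frac1\rho-2\big[P-N-(2t-1)\bar\eta\big].\tag{8}$$

Thus $L$ can fall below $1/\rho$ only through negative edges longer than $2t$. Lemma 4 shows that such edges force short negative edges, degree deficits, or close pairs with common negative neighbors. Lemmas 5 and 6 turn these close pairs into a good bisection. Put
$$X=\mathbb E[\kappa_{vw}(t-D_{vw})^+].$$

**Lemma 4** $(1-2q)P\le2qt\bar\eta+2qN+2X$.

**Proof** Let $uv$ be a negative edge with $e_{uv}>0$. At least a $1-2q$ fraction of the vertices $w$ have $h_{uw}=h_{vw}=0$. For these vertices,
$$e_{uw}+e_{vw}=D_{uw}+D_{vw}-2t\ge e_{uv}.$$
Every other $w$ has $h_{uw}=1$ or $h_{vw}=1$, so it satisfies
$$e_{uw}\ge-h_{uw}e_{uw}^--h_{vw}(t-D_{uw})^+,$$
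and likewise with $u$ and $v$ exchanged. Averaging over $w$ and using Formula (8), we obtain
$$(1-2q)e_{uv}^+\le t(\eta_u+\eta_v)+\mathbb E_w\big[h_{uw}e_{uw}^-+h_{vw}e_{vw}^-+h_{vw}(t-D_{uw})^++h_{uw}(t-D_{vw})^+\big].$$
The right side is nonnegative, so this holds for every negative edge. Multiply by $h_{uv}$ and average, using $\bar h_u\le q$ and $\mathbb E_u[h_{uv}h_{uw}]=\kappa_{vw}$. ■

For a real $z\ge0$, let $F(z)=\mathbb E[h_{uv}\mathbf 1(D_{uv}\le2z)]$, and let $C_1,C_2,\dots$ be the classes that Step 3 forms for $z$. They depend only on the relation $D_{vw}\le z$. So the algorithm considers them even if $z$ is not a value of $D$.

**Lemma 5** $q\sum_i\|W\mathbf 1_{C_i}\|^2\le4\gamma+F(z)+\bar\eta$.

**Proof** Let $s=(\sigma-W\sigma)/2$ be a vector listed for these classes. Since $\eta\ge0$,
$$4\gamma\ge-4\langle hs,s\rangle\ge-4q\langle Ws,s\rangle=-q\langle W(\mathrm{Id}-W)^2\sigma,\sigma\rangle.$$
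We have
$$-W(\mathrm{Id}-W)^2=(W^2-W)+W^2(\mathrm{Id}-W).$$
The last term is positive semidefinite, because the eigenvalues of $W$ lie in $[-1,1]$. As $\sigma$ has entries $\pm1$, it follows that
$$4\gamma\ge q\|W\sigma\|^2-\langle h\sigma,\sigma\rangle-\bar\eta.$$
Average over the rows $\varepsilon$. The columns of a Hadamard matrix are orthogonal, so all terms involving two different classes cancel:
$$4\gamma\ge q\sum_i\|W\mathbf 1_{C_i}\|^2-\sum_i\langle h\mathbf 1_{C_i},\mathbf 1_{C_i}\rangle-\bar\eta.$$
Each class has $D$-diameter at most $2z$. Hence the second sum is at most $F(z)$. ■

**Lemma 6** With $K=\sqrt q+q$, we have $X\le K(4t\gamma+N/2+t\bar\eta)$.

**Proof** Fix $z$. Let $v_i$ be the center of $C_i$, and let $\xi_i$ be the value of $\xi(v_i)$ when it was chosen. Put $\mu_i=|C_i|/n$.

Charge each ordered pair $(v,w)$ with $D_{vw}\le z$ to the first class that contains $v$ or $w$. Both vertices are in $U$ just before that class is removed. The maximality of $\xi_i$ gives
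$$\mathbb E[\kappa_{vw}\mathbf 1(D_{vw}\le z)]\le2\sum_i\mu_i\xi_i.$$

Put $f_i=W\mathbf 1_{C_i}$. Then $\mu_i=\langle\mathbf 1,f_i\rangle$ and
$$\xi_i=\langle h_{v_i},h\mathbf 1_{C_i}\rangle\le q\langle h_{v_i},f_i\rangle.$$
For vectors $p$ and $p'$, the operator $f\mapsto\langle p,f\rangle p'+\langle p',f\rangle p$ is symmetric, with largest eigenvalue $\|p\|\|p'\|+\langle p,p'\rangle$. For $p=\mathbf 1$ and $p'=h_{v_i}$, this number is at most $K$. Hence $2\mu_i\xi_i\le qK\|f_i\|^2$. By Lemma 5,
$$\mathbb E[\kappa_{vw}\mathbf 1(D_{vw}\le z)]\le K(4\gamma+F(z)+\bar\eta).$$
Integrate over $z\in[0,t]$. The left side gives $X$, and
$$\int_0^tF(z)\,dz=\mathbb E[h_{uv}(t-D_{uv}/2)^+]=N/2.\qquad■$$

**Theorem 3** Let $G$ be $M$-positive edge dominant.

(i) If $M\ge84$, then $ALG\le\rho\,LP$.

(ii) If $M+1\ge85((\alpha+1)/2)^4$, then an $\alpha$-balanced partition of cost at most $b\rho\,LP+n$ can be found in polynomial time.

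**Proof** Lemmas 4 and 6 give
$$(1-2q)P\le(2q+K)N+2t(q+K)\bar\eta+8Kt\gamma.$$
Since $q\le1/85$, we have $K<1/8$. Thus $2q+K\le1-2q$ and $2(q+K)\le(1-2q)(1-q)$. As $2t-1=t(1-q)$, it follows that
$$P-N-(2t-1)\bar\eta\le\frac{8Kt\gamma}{1-2q}.$$
We substitute this into Formula (8), and use Formula (4) and $(1-2q)(1-q+2q^2)\ge1-3q$. The result is
$$\rho L\ge1-2\theta\gamma,\qquad\text{where }\ \theta=\frac{8K}{1-3q}\le\frac{8\sqrt{85}+8}{82}<1.\tag{9}$$

(i) This follows from Formulas (5) and (9).

(ii) The hypothesis says that $q\le(1-\delta)^4/85$. The same calculation then gives $\theta\le(1-\delta)^2$.

Let $\delta'\in[0,\delta]$ be the largest number for which $n(1+\delta')/2$ is an integer. Then $\delta^2-\delta'^2\le4/n$. Both vectors $s=\delta'\mathbf 1\pm(1-\delta')s^*$ lie in $[-1,1]^V$ and have mean $\delta'$. One of them satisfies
$$\langle hs,s\rangle\le q\delta'^2-(1-\delta')^2\gamma\le q\delta'^2-\theta\gamma.$$
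Round it by Lemma 1. By Formulas (3) and (9), and since $0<b\le1$, the normalized cost is at most
$$b-2\theta\gamma+\frac4n\le b(1-2\theta\gamma)+\frac4n\le b\rho L+\frac4n.\qquad■$$

## 5 Lower Bounds

### 5.1 Construction of $M$-positive edge dominant graphs

Fix a real $M\ge1$, and let $r\ge\max(2,M)$ be a power of two.

(1) Let $V$ be the affine plane $\mathbb F_r^2$, so that $n=r^2$.

(2) Choose $j=\lfloor q(r+1)\rfloor\ge1$ of its $r+1$ directions.

(3) Label $uv$ negative if the line through $u$ and $v$ has a chosen direction. Label all other edges positive.

Each vertex has $j(r-1)$ negative edges and $(r+1-j)(r-1)\ge Mj(r-1)$ positive edges. The graph is therefore $M$-positive edge dominant. Put $q_r=j(r-1)/n$. Then $q_r\le q\le1/2$, and $q_r\to q$ as $r\to\infty$.

**Lemma 7** The normalized LP value of this graph is at most $1/\rho+o(1)$.

**Proof** Put
$$\tau=\frac{n}{2(r-1)(r+1+j)}\le\frac12.$$
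Set $x=\tau$ on positive edges and $x=2\tau$ on negative edges. The triangle inequalities hold, because all nonzero distances lie in $[\tau,2\tau]$. Every row sums to $n/2$, so $x$ is feasible.

By Formula (2), its normalized value is $1-2q_r(4\tau-1)$. Since $2\tau\to t$, this tends to $1/\rho$ by Formula (4). ■

**Lemma 8** Every $\alpha$-balanced partition of this graph has normalized cost at least $b-o(1)$.

**Proof** For each chosen direction, the indicator matrix of the relation "lie on a common line of this direction" is block diagonal with all-ones blocks. So it is positive semidefinite. The sum of these $j$ matrices is $(h_{uv})+j\,\mathrm{Id}$. Hence $\langle hf,f\rangle\ge-(j/n)\|f\|^2$ for all $f$.

For a partition $s$, take $f=s-\bar s\mathbf 1$. The negative edges form a regular graph, so
$$\langle hs,s\rangle=q_r\bar s^{\,2}+\langle hf,f\rangle\ge q_r\bar s^{\,2}-j/n.$$
By Formula (3), the normalized cost is at least $1-(1-2q_r)\delta^2-2j/n$, which tends to $b$. ■

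Lemmas 7 and 8 give $\mathrm{Gap}(M,\alpha)\ge b\rho$. By Formula (2), $LP\ge(1-2q)n^2/4$ on all $M$-positive edge dominant graphs, so the additive term in Theorem 3(ii) is negligible. This proves our main result.

**Theorem 4** For all $M\ge1$ and $\alpha\ge1$,
$$\mathrm{Gap}(M,\alpha)\ \ge\ \frac{(M+1)(M+2)}{M^2+M+2}\left[1-\frac{M-1}{M+1}\Big(\frac{\alpha-1}{\alpha+1}\Big)^2\right].$$
Equality holds whenever $M+1\ge85((\alpha+1)/2)^4$. In particular, $\mathrm{Gap}(M,1)=\rho(M)$ for every $M\ge84$.

For $\alpha>1$ this value can be below 1, because the LP relaxes only exact bisections.

### 5.2 General graphs

For $k$ clusters of equal size, the corresponding relaxation is Formula (1) with $n/k$ in place of $n/2$.

**Theorem 5** For every $k\ge2$, there are arbitrarily large labeled complete graphs on which this relaxation has gap at least $3-4/(k+1)$. In particular, the gap of Formula (1) is at least $5/3$.

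**Proof** For an integer $\ell\ge1$, take $k+1$ groups of $k\ell$ vertices. Edges are positive inside groups and negative between groups.

Set $x=0$ inside groups and $x=1-1/k^2$ between groups. The triangle inequalities hold, and $\sum_v(1-x_{uv})=k\ell+\ell=n/k$. The value of $x$ is $k(k+1)\ell^2/2$.

Now take any $k$ clusters of size $(k+1)\ell$. Let $n_{ij}$ be the number of vertices of group $i$ in cluster $j$. Since $n_{ij}\le k\ell$, convexity gives $\sum_in_{ij}^2\le(k^2+1)\ell^2$ for each $j$. The number of disagreements is
$$\frac12\Big[(k+1)(k\ell)^2+k\big((k+1)\ell\big)^2-2\sum_{i,j}n_{ij}^2\Big]\ge\frac{k(3k-1)\ell^2}2.$$
The ratio is at least $(3k-1)/(k+1)$. ■

For $k\ge4$, this exceeds the ratio 2.06 known without size constraints [4]. Thus requiring equal sizes makes the worst-case gap of the metric LP strictly larger.

Table 1 collects the bounds for two equal clusters. The lower bound for $M=1$ uses the graphs for $M=\sqrt2$, which are also 1-positive edge dominant.

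**Table 1** Integrality gap of Formula (1).

| Graphs | Lower bound | Upper bound |
|---|---|---|
| All labeled complete graphs | $5/3$ | $2$ |
| $M=1$ | $(5+4\sqrt2)/7\approx1.522$ | $2$ |
| $M=3$ | $10/7\approx1.429$ | $5/3$ |
| $M=10$ | $33/28\approx1.179$ | $6/5$ |
| $M\ge84$ | $\rho(M)$ | $\rho(M)$ |

## 6 Discussion and Conclusion

We have determined the integrality gap of the B2-CorCP relaxation on $M$-positive edge dominant graphs for $M\ge84$. On all labeled complete graphs, we have determined it within a factor of $6/5$. Three questions remain open.

- Is $\mathrm{Gap}(M,1)=\rho(M)$ for $3\le M<84$? The number 84 comes from Formula (9). Some restriction on $M$ is necessary, because $\rho(1)<\rho(\sqrt2)\le\mathrm{Gap}(1,1)$.
- Is the gap on all labeled complete graphs exactly $5/3$?
- Is Theorem 5 tight for $k\ge3$? We prove no upper bound in that case.
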